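# Anti-Oversmoothing in Deep Vision Transformers Has a Critical Gain: From Bounded to Doubly Exponential Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Vision Transformers (ViTs) tend to lose the high-frequency part of their features. Wang et al. (2022) proposed two remedies, AttnScale and FeatScale, which amplify high frequencies by a gain, but did not prove that any gain stops the loss. We study this question for the complete pre-normalized ViT with Gaussian weights. We first show that random self-attention acts on token correlations entry by entry. As a consequence, an infinitely wide ViT either collapses its tokens or drives them to a regular simplex, whose non-constant spectrum is flat. We then find an explicit **critical gain**. Below it, collapse occurs at a depth independent of the width $d$. Above it, an open set of inputs keeps its high frequencies for **$\exp(\exp(\Theta(d)))$ layers**, and this order is sharp. The dichotomy and the subcritical statement cover all non-degenerate inputs for AttnScale, and the stationary ones for FeatScale. A large enough FeatScale gain protects any given non-degenerate input. The transition is discontinuous, and linear stability analysis of the collapsed state cannot detect it.

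## 1 Introduction

The accuracy of a ViT (Dosovitskiy et al., 2021) saturates as blocks are added, and its patch representations grow alike (Zhou et al., 2021; Dong et al., 2021). Wang et al. (2022) described this in the Fourier domain. Powers of an attention matrix retain only the Direct-Current (DC) component of a signal and remove its high-frequency component (HC). They argued that skip connections and feed-forward networks only slow the loss. They proposed to amplify the high-pass part of the attention matrix (**AttnScale**) or of its output (**FeatScale**), and both techniques improved accuracy.

Their estimates for the full block are upper bounds on the HC, so they cannot show that a remedy works. Three questions remain. Does amplification change the fate of a deep network, or only a constant? How much gain is needed? How much depth does it buy?

We answer these questions for random weights, keeping multi-head softmax attention, normalization, skip connections and feed-forward networks. The main obstacle is that attention couples all $n^2$ token correlations nonlinearly. Signal propagation theories usually avoid this by assuming that all correlations are equal. We show instead that, in a given context, attention applies one common power series to every correlation. This yields a Lyapunov function for the whole matrix recursion.

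The paper has three main results.

- **A dichotomy.** At infinite width, the tokens either collapse or converge to a regular simplex (Theorem 3). For stationary inputs we also obtain the exact form of the spectrum at every layer (Corollary 2).
- **A critical gain.** The threshold for the second outcome is given by a one-dimensional maximization (Theorem 4). It is of order $\sqrt n$ for diffuse attention and can be close to $1$ for sharp attention (Corollary 5).
- **The depth that the gain buys.** At width $d$, the collapse depth jumps at the threshold from $O(1)$ to $\exp(\exp(\Theta(d)))$ (Theorem 6).

## 2 What Does a Deep ViT Do to the Spectrum?

### 2.1 Notation and Preliminaries

The rows of $X\in\mathbb R^{n\times d}$ are $n\ge3$ nonzero tokens. Put $J=\mathbf 1\mathbf 1^T/n$ and $P=I-J$, so that $\mathcal{DC}[X]=JX$ and $\mathcal{HC}[X]=PX$. Following Wang et al. (2022), we measure oversmoothing by
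$$r(X)=\|\mathcal{HC}[X]\|_F\,/\,\|\mathcal{DC}[X]\|_F .$$
The Gram matrix is $G=XX^T/d$. The correlation matrix $C=\operatorname{cor}G$ has entries $G_{ij}/\sqrt{G_{ii}G_{jj}}$. We write $f[C]$ for $f$ applied to each entry of $C$.

**Architecture.** There are $H$ heads of fixed dimension $d_h$, and $d=Hd_h$. The index $k$ counts sublayers. Let $U$ be $X_k$ with every row rescaled to norm $\sqrt d$, which is LayerNorm in its RMS form. Head $h$ computes $Q_h=UW_Q^h$, $K_h=UW_K^h$, $V_h=UW_V^h\in\mathbb R^{n\times d_h}$ and
$$A_h=\operatorname{softmax}\big(\beta Q_hK_h^T/\sqrt{d_h}\big),\qquad \hat A_h=J+g(A_h-J),$$
where $\beta>0$. With $M=J+tP$ and $W_1\in\mathbb R^{d\times4d}$, the network is
$$X_{k+1}=X_k+\begin{cases}M\,[\hat A_1V_1\ \cdots\ \hat A_HV_H]\,W_O,&k\text{ even},\\ \phi(UW_1)W_2,&k\text{ odd}.\end{cases}\tag{1}$$
Here $g>0$ is the AttnScale gain, written $1+\omega$ by Wang et al. The FeatScale gain $t\ge1$ is the ratio of its HC and DC multipliers, taken equal across channels. The vanilla ViT has $g=t=1$.

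All weight entries in all sublayers are independent $\mathcal N(0,1/\text{fan-in})$. Other variances can be absorbed into $\beta$, $\phi$ and the scale of the input.

**Activation.** For standard Gaussians $z,z'$ with correlation $s$, write $\psi(s)=\mathbb E\,\phi(z)\phi(z')=\sum_jb_js^j$, where $b_j\ge0$. We assume throughout that $\phi$ is Lipschitz, $\phi'$ has bounded variation, $b_0,b_2>0$, and
$$\chi:=\frac{\psi'(1)}{1+\psi(1)}<1 .$$
The last condition says that the collapsed state is locally attracting, which is when a remedy is called for. The assumptions hold for GELU and for every positive multiple of ReLU.

**Definition 1.** An input is *non-degenerate* if $C_{ij}<1$ for all $i\ne j$. It is *stationary* if the tokens are indexed by a finite abelian group, such as the periodic patch grid, and $G_{ij}$ depends only on $i-j$. It is *admissible* if it is non-degenerate and, in case $t>1$, also stationary.

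### 2.2 Random Self-Attention Is an Entrywise Map

**Theorem 1** (attention kernel). *For every correlation matrix $C$ there is a power series $\kappa_C(s)=\sum_ja_j(C)s^j$ with $a_j(C)\ge0$, independent of $d$ and unchanged by relabeling the tokens, such that*
$$\mathbb E[G_{k+1}\mid X_k]=G_k+\Sigma_k(C_k),\qquad \Sigma_k(C)=\begin{cases}M\,\kappa_C[C]\,M,&k\text{ even},\\ \psi[C],&k\text{ odd}.\end{cases}$$

The proof is in Appendix B.1. In a fixed context, attention thus behaves like a token-wise random network. The context selects the power series, and the same series acts on every pair of tokens.

As $H\to\infty$ with $k$ fixed, $G_k$ converges in probability to the solution of
$$\bar G_{k+1}=\bar G_k+\Sigma_k(\operatorname{cor}\bar G_k),\qquad \bar G_0=G_0\tag{2}$$
(see Lemma 11). We call (2) the *wide network* and mark its quantities with bars. Let $S_k(\xi)$ be its fraction of energy at spatial frequency $\xi$.

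**Corollary 2** (spectrum at every layer). *If $t=1$ and the input is stationary, then*
$$S_k=\sum_{j\ge0}\pi_{k,j}\,S_0^{*j}$$
*for probability weights $\pi_{k,j}$ depending on the input. Here $S_0^{*j}$ is the $j$-fold convolution, and $S_0^{*0}$ is the unit mass at DC.*

Two effects compete in this formula. The term $j=0$ moves energy to DC, while the terms $j\ge2$ spread energy across frequencies.

### 2.3 A Wide ViT Either Collapses or Whitens

A regular simplex has correlation matrix $C(y)=(1-y)\mathbf 1\mathbf 1^T+yI$, with $0<y\le n/(n-1)$. Let $\Sigma=\Sigma_0+\Sigma_1$ be the kernel of a whole block, and define
$$v(y)=\Sigma(C(y))_{11},\qquad y\,\Psi(y)=(1-y)\,\Sigma(C(y))_{11}-\Sigma(C(y))_{12}.\tag{3}$$
A zero of $\Psi$ corresponds to a simplex that the block reproduces up to scale.

**Theorem 3** (collapse or whitening). *For every admissible input, exactly one of the following holds.*

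1. *Collapse. For all $i\neq j$, $k^{1-\chi}(1-\bar C_{k,ij})\to Y_{ij}\in(0,\infty)$, and $\bar r_k=\Theta(k^{-(1-\chi)/2})$.*
2. *Whitening. $2\bar G_k/k\to v(y_*)C(y_*)$, where $y_*$ is one of the finitely many zeros of $\Psi$.*

*In case 1, suppose also that $t=1$ and that the input tokens have equal norms and nonnegative inner products. Then $Y_{ij}$ is a strictly decreasing function of the input correlation $C_{0,ij}$.*

See Appendix B.3 for the proof. In case 2, every nonzero frequency carries the same limiting energy fraction $y_*/n$. The key step is that the ratio of the largest to the smallest value of $1-C_{ij}$ cannot increase at large depth, up to summable errors.

### 2.4 Connections to Earlier Theory

Cowsik et al. (2024), Giorlandino & Goldt (2025) and Alekseev (2026) derive scalar recursions for tokens that start at or near a regular simplex. Under a uniform-attention approximation, Alekseev finds the exponent $\chi$ for Jacobian growth in the ReLU network. He also observes numerically that real inputs become more symmetric with depth.

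Koubbi et al. (2026, Theorem 2) prove a scalar equation over finite time horizons for simplex inputs to an attention-only model. Their drift has the form (3) with $g=t=1$ and $\phi=0$, and it leads to collapse. They also treat non-simplex inputs, perturbatively in the temperature. For $t=1$, Theorem 3 needs no symmetry, holds at every temperature, and describes infinite depth.

## 3 AttnScale & FeatScale: A Phase Transition in the Gain

### 3.1 The Critical Gain

Let $Z\in\mathbb R^{n\times d_h}$ be a standard Gaussian matrix. Let $q,q'\in\mathbb R^{d_h}$ be standard Gaussian vectors, independent of $Z$, with $\mathbb E\,qq'^T=sI$. The excess overlap of two attention rows is
$$p_y(s)=\mathbb E\Big\langle\operatorname{softmax}\big(\beta\sqrt{y/d_h}\,Zq\big),\ \operatorname{softmax}\big(\beta\sqrt{y/d_h}\,Zq'\big)\Big\rangle-\frac1n .$$
With $\rho=1-y$ and $u=1-(n-1)y/n$, define
$$B(y)=\rho\,p_y(1)-p_y(\rho)+(t^2-1)\,u\,\big(p_y(1)-p_y(\rho)\big),\qquad D(y)=u+\frac{\psi(\rho)-\rho\,\psi(1)}{y}.$$
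Lemma 8 shows that $\Psi=g^2B-D$ and $D>0$. The critical gain is
$$g_c(t)=\Big(\max_{0<y\le n/(n-1)}\frac{B(y)}{D(y)}\Big)^{-1/2}.\tag{4}$$

Call a zero $y_*$ of $\Psi$ *stable* if $\Psi$ changes from positive to negative there. Let $\mathcal U(y_*)$ be the set of all input Gram matrices, stationary or not, for which $2\bar G_k/k\to v(y_*)C(y_*)$.

**Theorem 4** (critical gain). *We have $0<g_c(t)<\infty$.*

1. *If $g<g_c(t)$, every admissible input collapses in the wide network.*
2. *If $g>g_c(t)$, then $\Psi$ has a stable zero. For each stable zero $y_*$, the set $\mathcal U(y_*)$ is open and nonempty.*
3. *If $t=1$, then for all $g>g_c(1)$ outside a locally finite set, orthogonal inputs $G_0=NI$ with $N$ large belong to such a set $\mathcal U(y_*)$.*

The proof is in Appendix B.4. Taking $N$ large is equivalent to giving the residual branches small output weights.

**Corollary 5** (size of the critical gain).

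1. *If $\phi$ is a multiple of ReLU, then $g_c(1)>1$. The vanilla ViT is therefore subcritical at every temperature.*
2. *If $6\beta^2<d_h$, then $t\,g_c(t)=\Theta(\sqrt n)$ as $n\to\infty$, uniformly in $t\ge1$.*
3. *If $\phi$ is a multiple of ReLU and $d_h\ge2$, then $\lim_{n\to\infty}\limsup_{\beta\to\infty}g_c(1)=1$.*

See Appendix B.5. With diffuse attention, the product of the two gains must be comparable to the side length of the patch grid. With sharp attention and many tokens, a slight amplification suffices.

### 3.2 How Much Depth Does the Gain Buy?

We return to the finite network (1). Write $r_k=r(X_k)$ and define the *collapse depth* $\tau_\varepsilon=\min\{k:r_k\le\varepsilon\}$. Fix $G_0$ and all parameters except $H$. An event holds *with overwhelming probability* if its probability is at least $1-e^{-cd}$ for some $c>0$ and all large $d$.

**Theorem 6** (collapse depth).

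1. *Suppose $g<g_c(t)$ and the input is admissible. For every $\varepsilon>0$ there is an $L$, independent of $d$, such that $\tau_\varepsilon\le L$ with overwhelming probability.*
2. *Suppose $g>g_c(t)$ and $G_0\in\mathcal U(y_*)$ for a stable zero $y_*$. For every small $\varepsilon>0$ there are $c_1,c_2>0$ such that, with overwhelming probability,*
$$\exp(e^{c_1d})\le\tau_\varepsilon\le\exp(e^{c_2d}).\tag{5}$$
3. *For every non-degenerate input and every $g$, there is a $t_0$, independent of $d$, such that the conclusion of part 2 holds for each $t\ge t_0$.*
4. *For all gains $g,t$ and all large enough $d$, $r_k\to0$ almost surely from every input.*

The proof is in Appendix C. The two exponentials have different sources. The residual stream grows with depth, so the token geometry evolves on the time scale $\log k$. On that scale, leaving the simplex requires a fluctuation of probability $e^{-\Theta(d)}$.

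### 3.3 Discussion

**Why do local criteria miss the transition?** Near the collapsed state, the HC of the attention output is cubic in the HC of the input, as in Dong et al. (2021). A finite gain multiplies only this cubic term, so $\chi$ does not involve $g$ or $t$. The remedies instead create a second attractor. It appears at a maximizer of (4), at a positive distance from collapse.

**How do the two techniques differ?** Expand $p_y(s)=\sum_jp_js^j$. For $t=1$ we have $B=\sum_jp_j(\rho-\rho^j)$. The linear term cancels and the constant term is harmful, so AttnScale works only through the nonlinearity of softmax. FeatScale also profits from the linear term.

**Does high-frequency energy mean that the image is preserved?** Not at large depth. All inputs in $\mathcal U(y_*)$ end with the same patch similarities. In the collapsing phase, under the last hypothesis of Theorem 3, the rescaled HC retains the complete ordering of the input similarities.

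**What is not covered?** The weights are random and the gains are fixed, so we make no claim about training. The constants depend on $n$. Masks and relative position biases are excluded. For $t>1$, we have not ruled out that a non-stationary input survives below $g_c(t)$.

## 4 Related Work

**Remedies for oversmoothing.** Other modifications of attention include centering (Ali et al., 2023), shaping (Noci et al., 2023) and removing the spectral outlier (Nait Saada et al., 2024). Dovonon et al. (2024) show that suitable weight spectra avoid oversmoothing, so an inevitability statement needs a hypothesis on the weights. We know of no earlier threshold or depth guarantee for AttnScale or FeatScale.

**Random deep transformers.** Noci et al. (2022) connect collapse at initialization to vanishing gradients. Fedorov et al. (2026), Koubbi et al. (2026) and Agazzi et al. (2026) derive diffusion limits for post-normalized models. Scardala et al. (2026) show that one exponent decides local clustering in such a limit, and give a sufficient condition for global clustering. Our Lemma 13 uses the same kind of supermartingale argument. The transition in Theorem 4 takes place entirely within the locally clustering regime. Geshkovski et al. (2024) prove a different, deterministic metastability, on time scales exponential in the inverse temperature.

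**Tools.** The limit of infinitely many heads goes back to Hron et al. (2020). Hermite expansions of feed-forward kernels were developed by Daniely et al. (2016). Liang & Tran-Bach (2022) interpreted their compositions as branching processes, and Corollary 2 carries that viewpoint over to attention. We also use the ODE method of stochastic approximation (Benaïm, 1999) and the exit-time reasoning of Freidlin & Wentzell (1984).

## 5 Conclusion

For random ViTs, amplifying high frequencies has a sharp threshold. Below it, the network collapses with the same exponent as without amplification. Above it, a stable simplex appears and postpones collapse to a depth doubly exponential in the width. Natural next steps are to identify the constant in the double exponent, to let $n$ grow with $d$, and to determine whether learned gains cross an analogous threshold.

## A More Preliminaries on Gaussian Kernels

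Unless stated otherwise, constants may depend on the fixed parameters and on $G_0$, but not on $k$ or $d$. We write $y_{ij}=1-C_{ij}$, with extremes $y_{\max}$ and $y_{\min}$ over $i\ne j$.

**Mehler's formula.** Let $F$ be a square-integrable vector-valued function of a standard Gaussian vector, with Hermite components $F_j$ of degree $j$. If $\mathbb E\,qq'^T=sI$, then
$$\mathbb E\langle F(q),F(q')\rangle=\sum_j\|F_j\|_{L^2}^2\,s^j .$$
If $F$ is Lipschitz, then $\sum_jj\|F_j\|_{L^2}^2=\mathbb E\|\nabla F\|_F^2$.

For the activation, we have
$$\psi'(1)-\psi'(s)=\tfrac12\,\mathbb E\big(\phi'(z)-\phi'(z')\big)^2=O(\sqrt{1-s}).\tag{6}$$
Indeed, $\phi'$ is bounded and has bounded variation, and any given point lies between $z$ and $z'$ with probability $O(\sqrt{1-s})$.

**Lemma 7** (chord slopes). *Let $f(s)=\sum_jf_js^j$, with $f_j\ge0$ for $j\ge1$ and $f'(1)<\infty$. Put $m_f(s)=(f(1)-f(s))/(1-s)$. Then $0\le m_f\le f'(1)$ on $[-1,1)$, and $m_f\le f(1)-f(0)$ on $[-1,0]$. If $-1\le a\le b<1$, and either $b\ge0$ or $a+b\ge-1$, then*
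$$m_f(b)-m_f(a)\ge f_2\,(b-a).$$

*Proof.* We have $m_f=\sum_{j\ge1}f_jT_j$ with $T_j(s)=1+s+\dots+s^{j-1}$. On $[-1,0]$, $0\le T_j\le1=T_j(0)$. On $[0,1]$, $T_j$ is nondecreasing and $T_j(1)=j$. This gives the bounds, and shows $T_j(b)\ge T_j(a)$ when $b\ge0$.

If $a<b<0$ and $|a|+|b|\le1$, then
$$\frac{T_j(b)-T_j(a)}{b-a}=\sum_{i=0}^{j-2}(-1)^ih_i,\qquad h_i=\sum_{l=0}^i|a|^l|b|^{i-l}.$$
Since $h_{i+1}\le(|a|+|b|)h_i\le h_i$, the alternating sum is nonnegative. Finally, $T_2(b)-T_2(a)=b-a$. ∎

We will also use the identity
$$m_f(s)-f'(s)=(1-s)\,m_f'(s).\tag{7}$$

## B Deferred Proofs for the Wide Network

In this appendix we drop the bars in (2) and put $N_k=\operatorname{tr}G_k/n$.

### B.1 Proof of Theorem 1 and Corollary 2

Let $\Delta_k=X_{k+1}-X_k$. Condition on $X_k$ and on all weights of the sublayer except its last matrix. The columns of $\Delta_k$ are then independent $\mathcal N(0,\hat\Sigma_k)$, where
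$$\hat\Sigma_k=\frac1H\sum_h\frac{M\hat A_hV_hV_h^T\hat A_h^TM}{d_h}\qquad\text{or}\qquad\hat\Sigma_k=\frac{\phi(UW_1)\phi(UW_1)^T}{4d}.\tag{8}$$
Given $X_k$, the columns of $Q_h,K_h,V_h$ and $UW_1$ are independent $\mathcal N(0,C)$, with $C=C_k$. Thus the mean increment of $G$ is $M\,\mathbb E[\hat AC\hat A^T]M$ or $\psi[C]$.

Choose unit vectors $u_i$ with $\langle u_i,u_j\rangle=C_{ij}$, and define
$$F_K(q)=\sum_l\Big(\frac{1-g}n+g\operatorname{softmax}_l\big(\beta Kq/\sqrt{d_h}\big)\Big)u_l .$$
Then $(\hat AC\hat A^T)_{ij}=\langle F_K(q_i),F_K(q_j)\rangle$, where $q_i$ is row $i$ of $Q$. The pair $(q_i,q_j)$ is independent of $K$ and has correlation $C_{ij}$. Set
$$\kappa_C(s)=\mathbb E\langle F_K(q),F_K(q')\rangle,\qquad \mathbb E\,qq'^T=sI .$$
Mehler's formula, applied conditionally on $K$, shows that the coefficients are nonnegative. Permuting keys and values together does not change $F_K$. This proves Theorem 1. ∎

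Under the hypotheses of Corollary 2, all tokens have the same norm. So $C_{k+1}$ is obtained by applying $s\mapsto(N_ks+f_k(s))/N_{k+1}$ to the entries of $C_k$, where $f_k$ is $\kappa_{C_k}$ or $\psi$. This map is a probability generating function, and so is any composition of such maps. Hence $C_{k,ab}=\sum_j\pi_{k,j}(C_{0,ab})^j$. As a function of $a-b$, $C_{k,ab}$ is the characteristic function of $S_k$, and products of characteristic functions correspond to convolutions. ∎

**Further properties.** The coefficients of the $u_l$ in $F_K$ are bounded and sum to one. The derivative $\nabla F_K$ is $g\beta/\sqrt{d_h}$ times the cross-covariance of the $u_l$ and the rows of $K$ under the softmax weights. Therefore
$$\kappa_C(1)=1+O(\sqrt{y_{\max}}),\qquad\kappa_C'(1)=\mathbb E\|\nabla F_K\|_F^2=O(y_{\max}^2).\tag{9}$$

Writing the Gaussian columns as $C^{1/2}z$ shows that $\Sigma_k$ is continuous on the compact set of correlation matrices. Writing the expectations as integrals against Gaussian densities shows that $\Sigma_k(C)$ and $\kappa_C(1)$ are real-analytic for $C\succ0$. Likewise, $\kappa_C(s)$ is jointly analytic for $C\succ0$ and $|s|<1$.

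### B.2 The Drift on Simplices

**Lemma 8.** *We have $\Psi=g^2B-D$, and*
$$\min\{b_0,\ 1+\psi(1)-\psi'(1)\}\le D\le1+\psi(1).$$
*Moreover, $B(y)\to0$ as $y\to0$, and $B(y)>0$ for small $y$. The function $\Psi$ is negative near both ends of $(0,n/(n-1)]$ and has finitely many zeros. If $t=1$, then $B\le0$ for $y\ge1$.*

*Proof.* We have $C(y)=nuJ+yP$. Softmax depends on the keys only through $PK$, which has the law of $\sqrt y\,PZ$. Since the rows of $\hat A$ sum to one, the series $\kappa=\kappa_{C(y)}$ satisfies
$$\kappa(s)=u+yg^2p_y(s),\qquad M\kappa[C]M=\kappa[C]+(t^2-1)\big(\kappa(1)-\kappa(\rho)\big)P .$$
Insert these in (3) and use $\rho P_{11}-P_{12}=u$. This gives $\Psi=g^2B-D$.

Next, $D=u+\psi(1)-m_\psi(\rho)\le1+\psi(1)$. For $\rho\le0$, Lemma 7 gives $D\ge b_0$. For $\rho\in[0,1]$, $D$ is concave in $\rho$, with end values $1/n+b_0$ and $1+\psi(1)-\psi'(1)$.

Write $p_y(s)=\sum_jp_js^j$, where $p_j\ge0$. Since $p_y(1)\to0$ as $y\to0$, we have $B\to0$. Put
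$$B_1=\rho\,p_y(1)-p_y(\rho)=\sum_jp_j(\rho-\rho^j).$$
Then $B\ge B_1$, with equality if $t=1$ or $u=0$. For $\rho\le0$, every term of $B_1$ is nonpositive. So $\Psi$ is negative near both endpoints, and by analyticity it has finitely many zeros.

For $\rho\in[0,1]$ we have
$$B_1\ge y\,(\rho\,p_2-p_0).\tag{10}$$
Let $\sigma=\beta\sqrt{y/d_h}$. Taylor's formula gives
$$\operatorname{softmax}(\sigma z)=\frac{\mathbf 1}n+\frac{\sigma Pz}n+\sigma^2T(z)+O(\sigma^3|z|^3),\qquad T(z)=\frac{P\,(Pz)^{\circ2}}{2n},$$
where the square is entrywise. The coordinates of $T$ are traceless quadratic forms, and $T\neq0$ because $n\ge3$. By Wick's formula, for some $\alpha>0$,
$$\mathbb E\langle T(Zq),T(Zq')\rangle=\alpha\,\mathbb E\langle q,q'\rangle^2=\alpha d_h\big(1+(d_h+1)s^2\big).$$
The linear Taylor term has Hermite degree one, and the remainder is $O(\sigma^3)$ in $L^2$. Hence $p_0\sim\alpha d_h\sigma^4$ and $p_2\sim\alpha d_h(d_h+1)\sigma^4$. So (10) is positive for small $y$. ∎

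### B.3 Proof of Theorem 3

**Step 1: one equation for all pairs.** For an admissible input, $\Sigma_k(C_k)=f_k[C_k]$, where $f_k$ satisfies the hypotheses of Lemma 7 and $f_k'(1)$ is bounded. For $t=1$ this is Theorem 1. For a stationary input, $\kappa[C]$ has constant row sums, so
$$M\kappa[C]M=t^2\kappa[C]-(t^2-1)J\kappa[C],$$
and the last matrix has equal entries. Thus $f_k$ is $t^2\kappa$ minus a constant, and stationarity is preserved.

Put $m_k=m_{f_k}$ and $v_k=f_k(1)\ge0$. Every diagonal entry of $G$ increases by $v_k$. This is bounded and equals $\psi(1)>0$ for odd $k$. So $N_k=\Theta(k)$ and $G_{k,ii}=N_k+O(1)$. Consider
$$e_{ij}=\sqrt{G_{ii}G_{jj}}\;y_{ij}=\frac{G_{ii}+G_{jj}}2-G_{ij}-\frac{(G_{ii}-G_{jj})^2}{2(\sqrt{G_{ii}}+\sqrt{G_{jj}})^2}.$$
The first two terms together increase by $y_{ij}m_k(C_{ij})\ge0$. The last fraction has a constant numerator, and it decreases by a nonnegative amount that is $O(k^{-2})$. So $e_{ij}$ never falls below its positive initial value. Taking logarithms gives
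$$\log y_{ij}(k+1)=\log y_{ij}(k)+\frac{m_k(C_{k,ij})-v_k}{N_k}+O(k^{-2}).\tag{11}$$
By (7), the map $y\mapsto\log y+m_k(1-y)/N_k$ is increasing on $(0,2]$ for large $k$. Hence (11) also holds for $y_{\max}$ and $y_{\min}$.

**Step 2: the correlations merge.** Let $a=1-y_{\max}$ and $b=1-y_{\min}$. We check that Lemma 7 applies for large $k$ whenever $a<b$.

- For a stationary input, every row of $C$ contains both $a$ and $b$ and has a nonnegative sum. So $b<0$ implies $a+b\ge-1$.
- For $t=1$, suppose an entry stayed negative forever. Then $m_k-v_k\le-f_k(0)$ at that entry. The bound is nonpositive and equals $-b_0$ for odd $k$, so (11) would force $y_{ij}\to0$, a contradiction. Once nonnegative, an entry stays so, because $f_k\ge0$ on $[0,1]$.

Therefore $\mathcal L_k=\log(y_{\max}/y_{\min})\ge0$ satisfies
$$\mathcal L_{k+1}\le\mathcal L_k-\mathbb 1_{\{k\text{ odd}\}}\frac{b_2\,(y_{\max}-y_{\min})}{N_k}+O(k^{-2}).$$
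It follows that $\sum_{k\text{ odd}}(y_{\max}-y_{\min})/k<\infty$. Correlations change by $O(1/k)$ per step, so $y_{\max}-y_{\min}\to0$.

**Step 3: the common value converges.** Let $y_k\in(0,n/(n-1)]$ be the mean of the $y_{ij}$ over $i\ne j$. By Step 2, $G_k/N_k-C(y_k)\to0$. Exponentiate (11) for two consecutive steps and use the continuity of $\Sigma_0$ and $\Sigma_1$. This gives
$$y_{k+2}-y_k=\frac{y_k\Psi(y_k)+o(1)}{N_k}.$$
The steps tend to zero, and $y\Psi(y)$ has finitely many zeros. A closed interval without a zero can eventually be crossed in only one direction, so $y_k$ converges. Since $\sum1/N_k=\infty$, the limit is $0$ or a zero $y_*$ of $\Psi$. In the latter case $2N_k/k\to v(y_*)$, which is case 2.

**Step 4: the collapsing case.** Suppose $y_{\max}\to0$. By (6) and (9), up to errors $O(\sqrt{y_{\max}})$, the pair $(m_k,v_k)$ equals $(0,1)$ for even $k$ and $(\psi'(1),\psi(1))$ for odd $k$. Thus $N_k\sim(1+\psi(1))k/2$, and (11) gives $y_{\max}=k^{-(1-\chi)+o(1)}$.

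Insert this bound into the error terms. For some $\eta>0$ we obtain
$$\log y_{ij}(k+2)-\log y_{ij}(k)=-2(1-\chi)/k+O(k^{-1-\eta}).$$
So $k^{1-\chi}y_{ij}$ has a positive finite limit. Also $\operatorname{tr}(PG_k)=\frac1n\sum_{i,j}e_{ij}+O(1/k)=\Theta(k^\chi)$, which gives the rate of $\bar r_k$.

Under the last hypothesis of the theorem, step $k$ multiplies the difference of two correlations by $(N_k+f_k'(s))/N_{k+1}>0$, for some $s$ between them. By (6) and (9), $f_k'(s)$ obeys the estimates just used for $m_k$. So $k^{1-\chi}$ times the difference converges to a positive multiple of its initial value. ∎

### B.4 Proof of Theorem 4

By Lemma 8, the maximum in (4) is attained and positive. If $g<g_c$, then $\Psi<0$ everywhere, and part 1 follows from Theorem 3.

If $g>g_c$, then $\Psi$ is positive somewhere and negative at the right endpoint, so it has a stable zero. Fix such a zero $y_*$, and write $\rho=1-y_*$, $v=v(y_*)$ and $\kappa=\kappa_{C(y_*)}$. By (3), $\Gamma_*=vC(y_*)\succ0$ is an equilibrium of
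$$\dot\Gamma=\Sigma(\operatorname{cor}\Gamma)-\Gamma.\tag{12}$$

**Lemma 9.** *$\Gamma_*$ is asymptotically stable in the space of all symmetric matrices.*

*Proof.* Split that space as $\mathcal E_0\oplus\mathcal E_1$. Here $\mathcal E_0$ consists of the matrices invariant under relabeling, and $\mathcal E_1$ of those whose average over relabelings is zero. The vector field commutes with relabeling. So $\mathcal E_0$ is invariant, and the linearization at $\Gamma_*$ preserves both summands.

On $\mathcal E_1$, the derivative of $\Sigma\circ\operatorname{cor}$ has the same nonzero eigenvalues as the derivative of $\operatorname{cor}\circ\Sigma$ on the zero-diagonal matrices $Z\in\mathcal E_1$. For fixed $s$, the function $C\mapsto\kappa_C(s)$ is invariant under relabeling, so its derivative in such a direction vanishes. The derivative of $\Sigma$ is therefore
$$Z\mapsto\kappa'(\rho)MZM+\psi'(\rho)Z,\qquad\text{where}\quad MZM=t^2Z-t(t-1)(JZ+ZJ).$$
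The derivative of $\operatorname{cor}$ at $\Gamma_*$ sends a matrix $W$ to the off-diagonal entries $(W_{ij}-\rho(W_{ii}+W_{jj})/2)/v$.

The matrices $Z$ are spanned by two families:

- those with $Z\mathbf 1=0$;
- those with $Z_{ij}=z_i+z_j$ for $i\ne j$, where $\sum_iz_i=0$. For these, $(JZ+ZJ)_{ij}=\frac{n-2}n(z_i+z_j)$ for all $i,j$.

Both families consist of eigenvectors. The eigenvalues are
$$\frac{\lambda\kappa'(\rho)+\psi'(\rho)}v,\qquad\lambda\in\Big\{t^2,\ \ t^2-t(t-1)\,y_*\frac{n-2}n\Big\}\subset[0,t^2].$$
Subtracting an off-diagonal entry from a diagonal entry in $\Sigma(C(y_*))=vC(y_*)$ gives $v=t^2m_\kappa(\rho)+m_\psi(\rho)$. Since $\rho>-1/2$, Lemma 7 and (7) give $\kappa'(\rho)\le m_\kappa(\rho)$ and $\psi'(\rho)\le m_\psi(\rho)-y_*b_2$. Both eigenvalues are thus smaller than one, and the linearization of (12) has only negative eigenvalues on $\mathcal E_1$.

Write $\Gamma=NC(y)+\Gamma_1$ with $\Gamma_1\in\mathcal E_1$. The $\mathcal E_1$-part of the vector field vanishes when $\Gamma_1=0$. Hence $\Gamma_1$ decays exponentially while $\Gamma$ stays near $\Gamma_*$. The remaining equations are
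$$\dot y=y\Psi(y)/N+O(\|\Gamma_1\|),\qquad\dot N=v(y)-N+O(\|\Gamma_1\|).$$
In a punctured neighborhood of $y_*$ we have $(y-y_*)\Psi(y)<0$. So $|y-y_*|$ can increase by only $O(\|\Gamma_1(0)\|)$ in total, and it tends to zero. Then $N$ stays near $v$ and tends to it. ∎

**Lemma 10** (following the flow). *For every small $\eta>0$ there are an open ball $\mathcal B$ centered at $\Gamma_*$ and constants $\delta,k_0>0$ with the following property. Let $k_1\ge k_0$. Suppose Gram matrices $G_k$ satisfy $2G_{k_1}/k_1\in\mathcal B$ and*
$$\Big\|G_j-G_k-\sum_{k\le i<j}\Sigma_i(C_i)\Big\|\le\delta j\qquad(k_1\le k\le j\le k_2).$$
*Then $\|2G_k/k-\Gamma_*\|\le\eta$ for $k_1\le k\le k_2$. If the left side vanishes and $k_2=\infty$, then $2G_k/k\to\Gamma_*$.*

*Proof.* Let $\eta$ be so small that the closed $\eta$-ball consists of positive definite matrices attracted to $\Gamma_*$. Choose $\mathcal B$ so that trajectories from it stay within $\eta/2$ of $\Gamma_*$. Choose an integer $\Lambda$ so that the flow for time $\log\Lambda$ maps $\mathcal B$ into the concentric ball of half the radius.

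Start (12) at $2G_k/k\in\mathcal B$, and put $\tilde G(x)=\frac x2\,\Gamma(\log(x/k))$. Then $\tilde G'=\frac12\Sigma(\operatorname{cor}\tilde G)$. Near this curve, the maps $\Sigma_i\circ\operatorname{cor}$ have Lipschitz constant $O(1/k)$. For $k\le j\le\Lambda k$, consecutive $G_j$ differ by $O(1+\delta k)$. Group the steps in pairs and apply the discrete Grönwall inequality. This gives
$$\|G_j-\tilde G(j)\|=O(1+\delta k)\qquad(k\le j\le\Lambda k).\tag{13}$$
For small $\delta$ and large $k$, the sequence $2G_j/j$ therefore stays in the $\eta$-ball and is back in $\mathcal B$ at $j=\Lambda k$. Iterating proves the first claim.

With zero error, (13) holds with $\delta=0$ for every fixed $\Lambda$ and every starting point in the closed $\eta$-ball. Attraction is uniform on this compact ball, which gives convergence. ∎

Now suppose $G_0\in\mathcal U(y_*)$. Its rescaled trajectory lies in $\mathcal B$ at some time $k_1\ge k_0$. By continuity, so do the trajectories of nearby inputs. Thus $\mathcal U(y_*)$ is open.

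Next let $y<n/(n-1)$ be attracted to $y_*$ under $\dot y=y\Psi(y)$, and take $G_0=NC(y)$ with $N$ large. Recursion (2) has period two, so we may regard $G_0$ as its state at an even time $k=2N+O(1)$. The flow (12) from $C(y)$ converges to $\Gamma_*$ through positive definite matrices. Estimate (13) along this trajectory brings the sequence into $\mathcal B$, so $G_0\in\mathcal U(y_*)$. This proves part 2.

If $t=1$, then $\Psi<0$ for $y\ge1$. So $y=1$ is attracted to the largest zero of $\Psi$. That zero is stable unless $g^{-2}$ is a critical value of $B/D$. For each $c>0$, the set $\{B/D\ge c\}$ is compact in $(0,1)$, and by analyticity it contains finitely many critical points. This proves part 3. ∎

### B.5 Proof of Corollary 5

**Part 1.** For ReLU, $\psi'(1)=\psi(1)$. If $\rho\le0$, then $B\le0$. If $\rho\in(0,1)$, then $B\le\rho(1-1/n)$, while concavity gives $D\ge\rho$. So $\max B/D<1$.

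**Part 2.** By Lemma 8, $D$ is bounded above and below uniformly in $n$. It suffices to show $\max B=\Theta(t^2/n)$.

Let $w=\beta\sqrt{y/d_h}\,PZq$. Since $\sum_le^{w_l}\ge n$, we have $\operatorname{softmax}_l(w)\le e^{w_l}/n$. Using $y\le3/2$,
$$n\,p_y(1)\le\mathbb E\,e^{2w_1}\le(1-6\beta^2/d_h)^{-d_h/2}.$$
Hence $B\le2t^2p_y(1)=O(t^2/n)$.

For the lower bound, fix a small $y$ and put $a=\beta^2y/d_h$. The law of large numbers, conditionally on $q,q'$, gives
$$n\,p_y(s)\to\mathbb E\,e^{a\langle q,q'\rangle}-1=\big((1-as)^2-a^2\big)^{-d_h/2}-1 .$$
We may pass to expectations because the same bound on softmax shows that $n$ times the overlap is bounded in $L^2$ for small $y$.

The limit is a power series in $s$ with nonnegative coefficients. As $y\to0$, its constant and quadratic coefficients are asymptotic to $d_ha^2/2$ and $d_h(d_h+1)a^2/2$. As in (10), $nB_1(y)$ has a positive limit when $y$ is small. Finally, $B\ge(1+(t^2-1)u)B_1\ge ut^2B_1$.

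**Part 3.** Fix $y\in(0,1)$. As $\beta\to\infty$, $p_y(1)\to1-1/n$, and $p_y(\rho)+1/n$ tends to the probability that $Zq$ and $Zq'$ attain their maxima at the same coordinate.

This probability vanishes as $n\to\infty$. Indeed, $q$ and $q'$ are almost surely not parallel. Given them, the standardized coordinates are independent copies of a Gaussian pair $(z,z')$ with correlation below one. Choose $x$ with $n\,\mathbb P(z>x)=\Lambda$. The conditional probability is at most
$$2e^{-\Lambda}+n\,\mathbb P(z+z'>2x)=2e^{-\Lambda}+o(1),$$
and $\Lambda$ is arbitrary.

So $B/D$ tends to $\rho/(\rho+\psi(1)-m_\psi(\rho))$, which approaches $1$ as $\rho\to1$. Together with part 1, this proves the claim. ∎

## C Proof of Theorem 6

From now on, $G_k$ belongs to the finite network. Put $N_k=\operatorname{tr}G_k/n$, $h_k=\operatorname{tr}(PG_k)/n$ and $\theta_k=h_k/N_k=r_k^2/(1+r_k^2)$.

### C.1 Concentration Uniformly in Depth

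Let $E_k=G_k-G_0-\sum_{i<k}\Sigma_i(C_i)$.

**Lemma 11.** *For every $\delta>0$ there is a $c>0$ such that, for large $d$ and all $m\ge1$,*
$$\mathbb P\Big(\max_{k\le m}\|E_k\|>\delta m\Big)\le e^{-cd}.$$
*Consequently, for some $c_1>0$, with overwhelming probability,*
$$\|E_k\|\le\delta k\quad\text{for all }k\le\exp(e^{c_1d}).\tag{14}$$

*Proof.* We have
$$E_{k+1}-E_k=\frac{X_k\Delta_k^T+\Delta_kX_k^T}d+\Big(\frac{\Delta_k\Delta_k^T}d-\Sigma_k(C_k)\Big).$$
Put $R_k=\|\hat\Sigma_k-\Sigma_k(C_k)\|+\|\Delta_k\Delta_k^T/d-\hat\Sigma_k\|$.

By (8), $\hat\Sigma_k$ is conditionally an average of $\Theta(d)$ independent, uniformly subexponential matrices. In law, $\Delta_k=\hat\Sigma_k^{1/2}\Xi$ for an independent standard Gaussian matrix $\Xi$. Bernstein's inequality, applied to $\hat\Sigma_k$ and to $\Xi\Xi^T/d$, gives $\|R_k\|_{L^p}=O(\sqrt{p/d})$ for $2\le p\le d$. Apply Minkowski's and Markov's inequalities with $p$ a small multiple of $d$. Outside an event of probability $e^{-cd}$,
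$$\sum_{k<m}R_k\le\delta m/2,\qquad\text{and hence}\qquad\sum_{k<m}\|\hat\Sigma_k\|=O(m).\tag{15}$$

Reveal $\hat\Sigma_k$ before $\Delta_k$. Entry $(a,b)$ of $\sum_kX_k\Delta_k^T/d$ is then a martingale with conditionally Gaussian increments of variance $G_{k,aa}\hat\Sigma_{k,bb}/d$.

Suppose (15) holds and $\|E_k\|$ first exceeds $\delta m$ at a time $k\le m$. Before that time $\|G_i\|=O(m)$, so the accumulated variances are $O(m^2/d)$. At that time, one of the $n^2$ martingales exceeds $\delta m/(4n)$ in absolute value. The exponential martingale inequality bounds the probability of this by $2n^2e^{-cd}$. This proves the first claim after decreasing $c$.

For (14), apply the first claim with $\delta/2$ and take a union bound over $m=2^j$, $j\le e^{cd/2}$. ∎

For fixed $L$, the continuity of (2) shows that (14), with $\delta$ small, makes $\max_{k\le L}\|G_k-\bar G_k\|$ as small as we wish. **Part 1** follows by choosing $L$ with $\bar r_L<\varepsilon/2$, which is possible by Theorem 4.

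### C.2 The Lower Bounds

**Part 2.** The numbers $\bar r_k$ are positive and have a positive limit. Take $\varepsilon<\inf_k\bar r_k$, and choose $\eta$ so that the ratio $r$ exceeds $\varepsilon$ on the closed $\eta$-ball around $\Gamma_*$. Take $\mathcal B$ and $k_0$ from Lemma 10, and choose $k_1\ge k_0$ with $2\bar G_{k_1}/k_1\in\mathcal B$.

On the event (14), with $\delta$ small enough, we have $r_k>\varepsilon$ for $k\le k_1$, and $2G_{k_1}/k_1\in\mathcal B$. Also $\|E_j-E_k\|\le2\delta j$ for $k\le j\le\exp(e^{c_1d})$. Lemma 10 then gives $r_k>\varepsilon$ up to depth $\exp(e^{c_1d})$.

**Part 3.** Let $\mathcal K$ be the compact set consisting of $C_0$ and all correlation matrices with a nonpositive entry. Each $C\in\mathcal K$ has an entry $C_{ij}<1$, and
$$\kappa_C(1)-\kappa_C(C_{ij})=\tfrac12\,\mathbb E|F_K(q_i)-F_K(q_j)|^2>0 .$$
To see the strict inequality, write the rows of $K$ as $W^Tu_l$ with $W$ Gaussian. If $A_i,A_j$ are the two attention rows, then
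$$\big\langle W(q_i-q_j),\,F_K(q_i)-F_K(q_j)\big\rangle=g\,\big\langle K(q_i-q_j),\,A_i-A_j\big\rangle .$$
This is positive almost surely, because softmax is strictly monotone modulo constant vectors and $PK(q_i-q_j)\ne0$ almost surely.

By compactness, $\operatorname{tr}(P\kappa_C[C])=\frac1n\sum_{i,j}(\kappa_C(1)-\kappa_C(C_{ij}))\ge c>0$ on $\mathcal K$. So $\operatorname{tr}\Sigma_0\ge ct^2$ there. Since $M\mathbf 1=\mathbf 1$, we also have $\mathbf 1^T\Sigma_k\mathbf 1\le c'$ everywhere. Neither constant depends on $t$.

Work on the event (14) with $\delta=1/n$. If $C_0,\dots,C_{k-1}\in\mathcal K$, then
$$\operatorname{tr}G_k\ge(ct^2/2-1)k,\qquad\mathbf 1^TG_k\mathbf 1\le\mathbf 1^TG_0\mathbf 1+(c'+1)k .$$
For $t$ large, this gives $\operatorname{tr}G_k>\mathbf 1^TG_k\mathbf 1$ whenever $k\ge1$. Then $G_k$ has a negative entry, so $C_k\in\mathcal K$, and $r_k^2>n-1$. Induction gives the lower bound in (5) for every $\varepsilon<\min\{r_0,1\}$.

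### C.3 The Upper Bound

This part holds for all gains and inputs.

**Lemma 12** (cost of collapse). *For all $\varepsilon,\Lambda>0$ there is a $\lambda\geq1$ such that, for every even $k\ge\lambda^2$, on the event $N_k\le\Lambda k$,*
$$\mathbb P\big(\theta_{2k}\le\varepsilon,\ N_{2k}\ge k\ \big|\ X_k\big)\ge\tfrac14e^{-\lambda^2d/2}.$$

*Proof.* Define a measure $\tilde{\mathbb P}$ by giving mean $\lambda/(4d\sqrt k)$ to every entry of $W_2$ in the $k/2$ feed-forward sublayers between $k$ and $2k$. There are $2kd^2$ such entries, each of variance $1/(4d)$. Hence $\mathbb E(d\tilde{\mathbb P}/d\mathbb P)^2=e^{\lambda^2d/2}$.

Every pre-activation is conditionally standard Gaussian. So under $\tilde{\mathbb P}$, each of these sublayers adds the conditional mean $\lambda\phi_0/\sqrt k$ to every entry of $X$, where $\phi_0=\mathbb E\phi(z)$ and $\phi_0^2=b_0>0$. Thus
$$X_{2k}=\tfrac12\lambda\phi_0\sqrt k\;\mathbf 1_n\mathbf 1_d^T+X_k+\mathcal M .$$
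Here $\mathcal M$ is a sum of martingale differences. Each of its entries has second moment $O(k+\lambda^2)=O(k)$, with a constant independent of $\lambda$.

With $\tilde{\mathbb P}$-probability at least $1/2$, the root mean square of the entries of $X_k+\mathcal M$ is therefore $O(\sqrt k)$, again independently of $\lambda$. The first term is pure DC. So for large $\lambda$, the event $\mathcal A$ in the lemma has $\tilde{\mathbb P}(\mathcal A)\ge1/2$. By Cauchy–Schwarz, $\tilde{\mathbb P}(\mathcal A)^2\le\mathbb P(\mathcal A)\,e^{\lambda^2d/2}$. ∎

By Lemma 11, there is a $\Lambda$ with $\mathbb P(N_k>\Lambda k)\le e^{-cd}$ for every $k\ge1$. Apply Lemma 12 with $\varepsilon^2/(1+\varepsilon^2)$ in place of $\varepsilon$. Consider the first $m=2\lceil e^{\lambda^2d}\rceil$ powers of two above $\lambda^2$.

By Markov's inequality, at least half of these times satisfy $N_k\le\Lambda k$, except with probability $2e^{-cd}$. Each such time starts a trial that succeeds by time $2k$ with conditional probability at least $\frac14e^{-\lambda^2d/2}$. The probability that $m/2$ trials take place and all fail is at most $\exp(-e^{\lambda^2d/2}/4)$. So $\tau_\varepsilon\le2^{m+O(1)}$ with overwhelming probability. This completes parts 2 and 3.

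### C.4 Collapse Is Eventually Permanent

**Lemma 13.** *There are $\varepsilon_0,N_*,d_0>0$ such that, if $d\ge d_0$, $\theta_k\le\varepsilon_0$ and $N_k\ge N_*$, then $\mathbb P(\theta_j\to0\mid X_k)\ge1/2$.*

*Proof.* Consider one step from a state with $\theta$ small and $N$ large, and mark the next state with a prime. For tokens $x_i,x_j$ we have $y_{ij}\le|x_i-x_j|^2/(2|x_i||x_j|)$. Hence $n^{-2}\sum_{i,j}y_{ij}\le\theta(1+O(\sqrt\theta))$. By (9) and Lemma 7,
$$\begin{aligned}\text{attention:}&\quad\mathbb E[N'-N]=1+O(\sqrt\theta),&&\mathbb E[h'-h]=O(\theta^3),\\ \text{feed-forward:}&\quad\mathbb E[N'-N]=\psi(1),&&\mathbb E[h'-h]\le\psi'(1)\,\theta\,(1+O(\sqrt\theta)).\end{aligned}$$
Also $\operatorname{tr}(P\hat\Sigma)=O(\theta)$ in every fixed $L^p$. For attention this follows from $PM\hat AV=tP\hat APV$. For the feed-forward sublayer it follows from the Lipschitz property of $\phi$.

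Choose $a\in(\chi,1)$ and $\eta\in(0,1)$ with $a(1+\psi(1)-\eta)>\psi'(1)$. For $j\ge k$, put
$$\tilde N_j=N_j+\begin{cases}2-\eta,&j\text{ even},\\1,&j\text{ odd},\end{cases}\qquad\tilde h_j=h_j+\varepsilon_0N_k,\qquad \mathcal W_j=\tilde h_j\,\tilde N_j^{-a}.$$
The mean increment of $\tilde N$ is $\eta+O(\sqrt\theta)$ for attention and $1+\psi(1)-\eta$ for the feed-forward sublayer.

Let $\alpha=\tilde N'/\tilde N-1$ and $\zeta=\tilde h'/\tilde h-1$. By the conditional Gaussian form of $\Delta$ and the bound on $\operatorname{tr}(P\hat\Sigma)$, both are $O((dN)^{-1/2}+N^{-1})$ in every fixed $L^p$. Since $1+\alpha\ge1/\tilde N$, treating $\alpha\ge-1/2$ and $\alpha<-1/2$ separately gives
$$(1+\alpha)^{-a}\le1-a\alpha+O(\alpha^2)+\tilde N(2\alpha)^6 .$$
Multiply by $1+\zeta\ge0$ and take expectations. For some $c>0$ and both kinds of sublayer,
$$\frac{\mathbb E\,\mathcal W'}{\mathcal W}\le1+\mathbb E\zeta-a\,\mathbb E\alpha+O\Big(\frac1{dN}+\frac1{N^2}\Big)\le1-\frac cN,\tag{16}$$
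provided $\theta$ is small and $N$ and $d$ are large.

Stop when $\mathcal W_j>2\mathcal W_k$. Before that time, $\varepsilon_0N_k\le\tilde h_j\le4\varepsilon_0N_k^{1-a}\tilde N_j^a$. This gives $\tilde N_j\ge4^{-1/a}N_k$ and $h_j/\tilde N_j\le4^{1/a}\varepsilon_0$. So (16) applies until the stopping time if $\varepsilon_0$ is small and $N_*$ is large.

By the maximal inequality for nonnegative supermartingales, the process never stops with probability at least $1/2$. On that event, almost surely, $\mathcal W_j$ converges and $\sum_j\mathcal W_j/N_j<\infty$. Hence $\mathcal W_j\to0$ or $N_j\to\infty$. In both cases $h_j/\tilde N_j\le \mathcal W_j\tilde N_j^{a-1}\to0$. ∎

Fix $d\ge d_0$. Since $\mathbb EN_k=O(k)$, Fatou's lemma shows that almost surely there is an integer $\Lambda$ with $N_k\le\Lambda k$ for infinitely many powers of two $k$. At these times, once $k$ is large, Lemmas 12 and 13 bound $\mathbb P(\theta_j\to0\mid X_0,\dots,X_k)$ below by a positive constant depending on $\Lambda$ and $d$ but not on $k$.

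By Lévy's zero–one law, this conditional probability converges to the indicator of $\{\theta_j\to0\}$. The indicator is therefore $1$ almost surely, which proves part 4. ∎
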